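# The Asymptotic Price of Monotonicity in Multi-Product Pricing Under Unknown Regular Analytic Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller prices $n$ products over $T$ rounds under unknown demand and may never raise a price. For one product and a known parametric family of dimension $d\ge1$, Jia, Li and Ravi showed that the worst-case regret can be of order $T^{d/(d+1)}$. We study *regular* instances, whose revenue has a unique interior maximizer with negative definite Hessian $-H$ and subgaussian noise of standard deviation $\sigma>0$ there. We give one markdown policy that knows only the horizon and that revenue is real-analytic. On every regular instance its regret is at most $(\sigma\gamma(H)+o(1))\sqrt T$, where

$$\gamma(H)=\min\left\{\tfrac12\operatorname{tr}(HS)+\tfrac12\operatorname{tr}(H^{-1}S^{-1}) : S\succ0\text{ completely positive}\right\}.$$

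For analytic noise models, including Gaussian and discrete-choice noise, this constant is locally minimax optimal, and its unconstrained counterpart is $\sigma n$. In this setting, monotonicity is therefore free to first order if and only if $H^{-1}$ is completely positive. This holds for one product and for substitutes, and fails for two complements. The upper bound extends to every quasi-analytic Denjoy–Carleman class. Every other Denjoy–Carleman class contains two regular instances that force linear regret.

## 1 Introduction

Customers resent price increases, so a seller who experiments to learn demand may be restricted to *markdown* policies, whose prices never rise. The theory of such policies asks what this restriction costs.

The known answers concern worst-case exponents. For unimodal Lipschitz revenue, the optimal regret is $\tilde\Theta(T^{3/4})$ ([4, 10]). For parametric demand, Jia, Li and Ravi [11] introduced the markdown dimension $d$ of a family. They proved the rates $\log^2T$ for $d=0$ and $\tilde\Theta(T^{d/(d+1)})$ for $d\ge1$. Their policy is built for a given family, and they ask whether knowledge of $d$ can be avoided. Their lower bound for $d\ge1$ uses an instance whose optimal price is the highest feasible price. A seller who launches strictly above the optimum is in a different position, which raises our first question.

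> Q1) If the optimum is interior, can one markdown policy attain $\sqrt T$ regret without a parametric model, a bound on $d$, or unimodality?

Where the constrained and unconstrained exponents coincide, as they do for linear demand, they say nothing about the cost of the constraint. That cost must then be sought in the leading constant. With several products it may also depend on how they interact, since the seller cannot test a higher price for one against a lower price for another.

> Q2) What is the exact first-order cost of monotonicity, and when is it zero?

Without unimodality, the seller must judge low prices before trying them. This requires some rigidity in the demand function.

> Q3) How much smoothness does a positive answer to Q1 require?

### 1.1 Our Contributions

Our results concern regular instances (Definition 2), with $n$ fixed and $T\to\infty$.

1. **One Policy for All Analytic Demand.** Our Staircase policy has regret at most $(\sigma\gamma(H)+o(1))\sqrt T$ on every regular analytic instance (Theorem 1). Revenue may have many local maxima. For one product the bound is $(\sigma+o(1))\sqrt T$, simultaneously for polynomial demand of every degree. This answers Q1.

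2. **A Lower Bound with the Same Constant.** For analytic noise models, no markdown policy has a smaller constant locally uniformly over analytic instances (Theorem 2). At a linear Gaussian instance, even knowing that demand is linear does not help. We obtain the minimax constant for compact, full-dimensional families of regular linear Gaussian instances (Corollary 1).

3. **A Criterion for Separation.** In the same setting, the ratio of markdown regret to unconstrained regret is $\gamma(H)/n$. It equals one exactly when $H^{-1}$ is completely positive. We also find the constant for every budget of price increases (Theorem 3). This answers Q2.

4. **Impact of Smoothness.** Among Denjoy–Carleman classes, regret on regular instances jumps from $\sqrt T$ to $T$ exactly when quasi-analyticity fails (Theorem 4). This answers Q3.

| True instance | Markdown pricing | Unconstrained pricing |
|---|---|---|
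| One product | $\sigma\sqrt T$ | $\sigma\sqrt T$ |
| Substitutes ($H_{ij}\le0$ for $i\ne j$) | $n\sigma\sqrt T$ | $n\sigma\sqrt T$ |
| Two complements, $\varrho=H_{12}/\sqrt{H_{11}H_{22}}>0$ | $2\sigma\sqrt{T/(1-\varrho^2)}$ | $2\sigma\sqrt T$ |
| General | $\gamma(H)\sigma\sqrt T$ | $n\sigma\sqrt T$ |

Table 1: Local minimax regret over the analytic family, up to a factor $1+o(1)$, at a regular instance satisfying Assumptions 1 and 2.

### 1.2 Related Work

Chen [4] and Jia, Li and Ravi [10] treated unimodal revenue and showed that Lipschitz continuity alone leaves regret linear. The negative half of Theorem 4 is their two-instance argument with a smooth cutoff. Our starting point is [11]. Its cautious policies approach the optimum from above in phases, as our second stage does.

The closest result in several dimensions is due to Salem, Gupta and Kamble [13]. They obtain $\tilde O(\sqrt T)$ regret with monotone decisions for smooth, convex, *separable* costs satisfying a Polyak–Łojasiewicz condition. Their bounds are uniform over that class and allow further fairness constraints. Ours are asymptotic, but need neither concavity nor separability and identify the leading constant.

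For unconstrained pricing, $\sqrt T$ rates and the role of price dispersion are well known ([3, 5, 12]). Our lower bound uses a posterior form of the van Trees inequality [8]; the usual form was applied to pricing in [12]. The preprint [14] obtains sharp $\sqrt T$ constants by explore-then-commit in a different probing model. We derive the unconstrained constant as a yardstick and claim no novelty for it. Our contribution is the constrained constant and a monotone policy that attains it.

Locating a maximum by local quadratic fits is standard; see [1]. That a single curve can determine an analytic function of several variables is familiar in complex analysis; see [7]. Our totally ordered example uses the classical device of interleaving digits. For completely positive matrices we refer to [2].

## 2 Model and Assumptions

Prices lie in $P=[a,1]^n$, where $0<a<1$. Vector inequalities are coordinatewise, and $\mathbf 1=(1,\dots,1)$ is the *launch price*. An *instance* $\nu$ specifies, for each $p\in P$, the law of a demand vector $Y\in\mathbb R^n$. We write
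$$D(p)=\mathbb E_p[Y],\qquad R(p)=p\cdot D(p),\qquad v(p)=\operatorname{Var}_p(p\cdot Y),\qquad \Delta(p)=\max_PR-R(p).$$

In round $t$ the seller posts $p_t$ and observes a fresh demand vector $Y_t$. A policy knows $T$ and may randomize. A *markdown policy* satisfies $p_1\ge\dots\ge p_T$.

**Definition 1** (Regret). The regret of policy $\mathcal A$ on instance $\nu$ is $\operatorname{Reg}_T(\mathcal A,\nu)=\mathbb E\sum_{t\le T}\Delta(p_t)$.

### 2.1 Basic Assumptions

The first assumption is in force throughout.

**Assumption 1** (Noise). The function $v$ is continuous, and $p\cdot Y-R(p)$ is subgaussian with a constant that does not depend on $p$.

**Definition 2** (Regular Instance). An instance is *regular* if $R\in C^3(P)$ has a unique maximizer $p^*$, this maximizer is interior to $P$, and
$$H:=-\nabla^2R(p^*)\succ0,\qquad \sigma^2:=v(p^*)>0 .$$

The next assumption is used only for lower bounds.

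**Assumption 2** (Analytic Noise Model). The function $\Lambda(p,\xi)=\log\mathbb E_p e^{\xi\cdot Y}$ is finite for $\xi$ in a fixed neighborhood of $0$, and extends real-analytically to a neighborhood of $P\times\{0\}$.

For analytic $D$, this covers Gaussian noise with a fixed covariance. It also covers a single customer who buys product $i$ with probability $D_i(p)$, since then $\Lambda=\log\big(1+\sum_iD_i(p)(e^{\xi_i}-1)\big)$. An instance is *linear Gaussian* if $Y\sim N(\alpha-Bp,\Sigma)$ with $\Sigma\succ0$.

### 2.2 Warm-up: Linear Demand

Write $|x|_H^2=x^\top Hx$. For a regular linear instance, $\Delta(p)=\frac12|p-p^*|_H^2$ with $H=B+B^\top$. If $\bar p$ is the average posted price, then
$$\sum_t\Delta(p_t)=\frac12\operatorname{tr}(HS)+\frac T2|\bar p-p^*|_H^2,\qquad S=\frac1T\sum_{s<t}(p_s-p_t)(p_s-p_t)^\top .$$

Informally, the scatter matrix $S$ lets the seller estimate the revenue gradient with covariance $\sigma^2S^{-1}$. The second term should therefore be about $\frac12\sigma^2T\operatorname{tr}(H^{-1}S^{-1})$.

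For a markdown policy, every difference $p_s-p_t$ above is nonnegative. So $S$ is *completely positive*: it is a sum of matrices $uu^\top$ with $u\ge0$. We will show that, to first order, this is the only effect of the constraint.

### 2.3 Identifiability at Launch

A markdown policy visits a *chain*, that is, a totally ordered set of prices. A line segment is a poor chain for learning when $n\ge2$, because distinct linear functions can agree on it. We use a self-similar chain.

Let $q=3^{-n}$ and $C_\ell=\{\sum_{j=0}^{\ell-1}\epsilon_jq^j:\epsilon_j\in\{0,1\}\}$. Define
$$\omega(x)=\sum_{i=1}^n3^{1-i}x_i,\qquad \Phi(x)=\tfrac12\big(\omega(x)\mathbf 1+qx\big),\qquad Z_\ell=\Phi(C_\ell^n),\qquad Z=\bigcup_{\ell\ge1} Z_\ell .$$

**Lemma 1** (A Chain That Determines Polynomials). The set $Z$ is a chain in $[0,1]^n$, and $qZ\subseteq Z$. A polynomial of degree less than $2^\ell$ that vanishes on $Z_\ell$ is zero.

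**Definition 3** (Identifiability). A family $\mathcal F$ of revenue functions is *identifiable at launch* if both of the following hold.

1. It is an increasing union of nonempty sets $\mathcal F_k$, each bounded in $C^3(P)$ and closed under uniform convergence.
2. For every $h\in(0,1-a]$, two members that agree on $\mathbf 1-hZ$ are equal.

Let $(M_j)_{j\ge0}$ be a positive log-convex sequence with $M_0=1$. The *Denjoy–Carleman class* $C\{M\}$ is the union over $k$ of
$$\mathcal F_k=\{R\in C^\infty(P):|\partial^\alpha R|\le k^{|\alpha|+1}M_{|\alpha|}\text{ for all multi-indices }\alpha\}.$$
It is *quasi-analytic* if $\sum_jM_{j-1}/M_j=\infty$. The choice $M_j=j!$ gives the family $\mathcal F_{\rm an}$ of all real-analytic functions on $P$. This contains the revenue functions of polynomial, exponential, logit and probit demand, and of their finite mixtures.

**Proposition 1.** The following families are identifiable at launch.

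1. Every quasi-analytic class, and in particular $\mathcal F_{\rm an}$.
2. For $n=1$ and any finite $d$, every uniformly closed, $C^3$-bounded family in which distinct members agree at no more than $d$ prices. The last condition is $d$-identifiability in the sense of [11].

A policy tailored to one instance has zero regret there, so optimality must be measured over nearby instances.

**Definition 4** (Local Minimax Constant). We say $\nu_T\to\nu$ *within* $\mathcal F$ if the revenue functions lie in one $\mathcal F_k$, the subgaussian constants are bounded, and $R_T\to R$ and $v_T\to v$ uniformly. The *local minimax constant* at $\nu$ of a class of policies is
$$\inf_{\mathcal A}\ \sup_{\nu_T\to\nu}\ \limsup_{T\to\infty}\ \operatorname{Reg}_T(\mathcal A,\nu_T)/\sqrt T .$$

### 2.4 The Markdown Constant

**Definition 5** (Markdown Constant). For $H,S\succ0$, let $f_H(S)=\frac12\operatorname{tr}(HS)+\frac12\operatorname{tr}(H^{-1}S^{-1})$. The *markdown constant* $\gamma(H)$ is the infimum of $f_H(S)$ over completely positive $S\succ0$.

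**Proposition 2.** The function $\gamma$ is continuous. The infimum is attained at some $S=\sum_{i=1}^mu_iu_i^\top$ with $u_i\ge0$ and $m=n(n+1)/2$. Moreover:

1. **[Criterion]** $\gamma(H)\ge n$, with equality if and only if $H^{-1}$ is completely positive.
2. **[Substitutes]** If $H_{ij}\le0$ for all $i\ne j$, then $\gamma(H)=n$.
3. **[Complements]** If $H_{ij}\ge0$ and $(H^{-1})_{ij}\le0$ for all $i\ne j$, then $\gamma(H)=\sum_i\sqrt{H_{ii}(H^{-1})_{ii}}$.
4. **[Worst Case]** If $H$ has condition number $\kappa$, then $\gamma(H)/n\le\frac12(\kappa^{1/2}+\kappa^{-1/2})$. For $n=2$ this is attained for every $\kappa$.

Part 2 covers linear demand with nonnegative cross-price effects. It also covers multinomial logit demand with price sensitivities $\beta_i$. There $\partial_iR=D_i(1-\beta_i(p_i-R))$, so $H$ is diagonal at an interior optimum.

## 3 Identifiable Families

The Staircase policy (Algorithm 1) explores in three stages and then commits.

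1. **Scan.** Sample a chain near the launch price, and extrapolate to find the neighborhood of the global optimum.
2. **Zoom.** Approach the optimum from above along shrinking chains, and estimate $H$ and $\sigma$.
3. **Staircase.** Realize an optimal matrix $S=\sum_iu_iu_i^\top$ by one markdown in each direction $u_i$.

The first two stages cost $o(\sqrt T)$. The difficulty in the third is that the seller cannot probe one direction, return, and probe another. We make each step much shorter than the previous one, and hold each price much longer. Seen from the optimum, the $i$-th price then lies almost exactly in direction $u_i$. The next price serves as an almost noiseless baseline for it.

The scan relies on a compactness fact.

**Lemma 2** (Finite Test Sets). Let $\mathcal F$ be identifiable at launch. For each $k$ there are $\delta_k>0$ and a finite chain $X_k\subset\mathbf 1-\frac{1-a}kZ$ such that, for all $f,g\in\mathcal F_k$,
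$$\max_{X_k}|f-g|\le2\delta_k\quad\Longrightarrow\quad\|f-g\|_\infty<k^{-4}.$$

Let $k=k(T)$ be the largest $k\le\log T$ with $|X_k|\lceil\delta_k^{-2}\log^2T\rceil\le T^{1/3}$. Every fixed $k$ eventually qualifies, so $k(T)\to\infty$. Put $r_j=4^{1-j}/k$, and let $J$ be the largest $j\ge1$ with $r_j\ge T^{-0.1}$. If $T$ is too small for these definitions, post $\mathbf 1$ throughout.

Below, $\bar y(x)$ is the average revenue in the block of rounds spent at $x$. Chains are visited in decreasing order, and ties are broken by a fixed measurable rule.

---

**Algorithm 1** Staircase (SC) Policy.

*Scan.*

1. Post each $x\in X_k$ for $\lceil\delta_k^{-2}\log^2T\rceil$ rounds.
2. Choose $\hat R\in\mathcal F_k$ minimizing $\max_{X_k}|\hat R-\bar y|$. Let $c_1$ maximize $\hat R$ on $P$.

*Zoom.*

3. For $j=1,\dots,J$: post each point of $c_j+r_j(\mathbf 1+Z_2)$ for $\lceil r_j^{-6}\log^2T\rceil$ rounds. Fit a quadratic $Q_j$ to these averages by least squares, and let $c_{j+1}$ be its maximizer on $\mathbb R^n$.
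4. Set $Q=Q_J$, $c=c_{J+1}$ and $\hat H=-\nabla^2Q$. Let $\hat\sigma^2$ be the sample variance of revenue in the last block.

*Staircase.*

5. Choose $u_1,\dots,u_m\ge0$ such that $S=\sum_iu_iu_i^\top$ attains $\gamma(\hat H)$.
6. Set $s_i=T^{-0.16-0.02(i-1)/m}$ for $1\le i\le m+1$. Set $x_{m+1}=c+T^{-0.19}\mathbf 1$, and $x_i=x_{i+1}+s_iu_i$ for $i\le m$.
7. For $i=1,\dots,m+1$: post $x_i$ for $N_i=\lceil\hat\sigma\sqrt T/s_i^2\rceil$ rounds, and set $e_i=\bar y(x_i)-Q(x_i)$.

*Commit.*

8. Until the horizon ends, post $\hat p=c+\hat H^{-1}S^{-1}\sum_{i=1}^mu_i(e_i-e_{i+1})/s_i$.

*Safeguard.* After the scan, project each prescribed price onto
$$\{p\in P:\ p\le\text{the previous price},\ \|p-c_1\|_\infty\le3/k\}.$$
If an instruction is undefined, keep the previous price for all remaining rounds.

---

The safeguard set contains the coordinatewise minimum of $c_1$ and the previous price. So it is nonempty, and SC is always a markdown policy.

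**Theorem 1** (Upper Bound). Let $\mathcal F$ be identifiable at launch.

1. Every instance $\nu$ with $R\in\mathcal F$ has $\operatorname{Reg}_T(\mathrm{SC},\nu)=o(T)$.
2. If $\nu$ is regular and $\nu_T\to\nu$ within $\mathcal F$, then
$$\operatorname{Reg}_T(\mathrm{SC},\nu_T)\le(\sigma\gamma(H)+o(1))\sqrt T .$$
In particular, this holds for the constant sequence $\nu_T=\nu$.

SC uses only total revenue. The next theorem shows that observing the demand for each product separately cannot improve the constant.

**Theorem 2** (Lower Bound). Let $\nu$ be regular and satisfy Assumption 2. For every $\varepsilon>0$ and every markdown policy $\mathcal A$, there are instances $\nu_T\to\nu$ within $\mathcal F_{\rm an}$ such that
$$\liminf_{T\to\infty}\operatorname{Reg}_T(\mathcal A,\nu_T)/\sqrt T\ge(1-\varepsilon)\sigma\gamma(H).$$
If $\nu$ is linear Gaussian, the $\nu_T$ can be taken linear Gaussian with the same $\Sigma$.

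**Corollary 1** (Compact Families). Let $\mathcal F$ be identifiable at launch, and let $\mathcal I$ be a set of regular instances that is sequentially compact for convergence within $\mathcal F$. Then
$$\sup_{\nu\in\mathcal I}\operatorname{Reg}_T(\mathrm{SC},\nu)\le\Big(\max_{\mathcal I}\sigma\gamma(H)+o(1)\Big)\sqrt T .$$
Suppose further that $\mathcal I$ consists of linear Gaussian instances with a fixed $\Sigma$, and that its set of parameters $(\alpha,B)$ is the closure of its interior. Then the right side is the minimax markdown regret on $\mathcal I$.

**Remark 1.** For one product, the bound is $O(\sqrt T)$ whatever the markdown dimension. This is consistent with the $T^{d/(d+1)}$ lower bound of [11], whose hard pair includes an instance with $p^*=1$. Theorem 1 removes the need to know $d$ on regular analytic instances. It makes no claim about minimax adaptation when boundary optima are allowed.

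**Remark 2.** Our results have three limitations.

- The $o(1)$ term is not uniform over all regular instances, and the horizon it requires may be very large.
- We do not claim computational efficiency. Even testing complete positivity is NP-hard [6].
- A seller who knows a narrower family may do better, as in the case $d=0$ of [11].

## 4 Separation From Unconstrained Pricing

A policy has *budget* $b\in\{0,1,\dots,\infty\}$ if $p_{t+1}\le p_t$ fails for at most $b$ values of $t$. Budget $0$ means markdown, and budget $\infty$ means unconstrained. Define
$$\gamma_b(H)=\min\{f_H(S):S=S_0+S_1\succ0,\ S_0\text{ completely positive},\ S_1\succeq0,\ \operatorname{rank}S_1\le b\}.$$

**Theorem 3** (The Value of Price Increases). Let $\nu$ be regular and satisfy Assumption 2. Within $\mathcal F_{\rm an}$, the local minimax constant at $\nu$ for budget $b$ is $\sigma\gamma_b(H)$. In particular:

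1. The markdown and unconstrained constants are $\sigma\gamma(H)$ and $\sigma n$. They coincide if and only if $H^{-1}$ is completely positive.
2. Budget $n-1$ always attains the unconstrained constant. For each $n\ge2$, there is an $H$ for which no smaller budget does.

**Remark 3.** If marginal revenues rise by a small vector $\theta$, the optimal prices move by about $H^{-1}\theta$. So monotonicity can be free only if raising one marginal revenue lowers no optimal price, to first order. For $n\le4$ this condition is also sufficient, and for $n\ge5$ it is not. The reason is that entrywise nonnegative positive definite matrices are all completely positive exactly when $n\le4$ ([2]).

## 5 General Smoothness Classes

**Theorem 4** (Dichotomy). Let $n\ge1$, and let $M$ be a positive log-convex sequence with $M_0=1$.

1. If $\sum_jM_{j-1}/M_j=\infty$, one markdown policy has regret at most $(\sigma\gamma(H)+o(1))\sqrt T$ on every regular instance with revenue in $C\{M\}$.
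2. Otherwise, there are two regular instances $\nu_0,\nu_1$ with revenue in $C\{M\}$ and a constant $c_0>0$ such that
$$\operatorname{Reg}_T(\mathcal A,\nu_0)+\operatorname{Reg}_T(\mathcal A,\nu_1)\ge c_0T$$
for every $T$ and every markdown policy $\mathcal A$. Both instances have Gaussian noise, and each mean demand is positive and decreasing in its own price.

## A Omitted Proofs in Section 2

### A.1 Proof of Lemma 1

Let $x\in C_\ell^n$, and let $\epsilon_{ij}$ be the $j$-th digit of $x_i$. Then
$$\omega(x)=\sum_{i,j}\epsilon_{ij}3^{-(nj+i-1)},$$
and the exponents are distinct nonnegative integers. Hence $0\le\omega(x)\le3/2$. Also $0\le qx_i\le q/(1-q)\le1/2$, so $\Phi(x)\in[0,1]^n$.

Let $x\ne y$, and let $j$ be the first level at which any of their digits differ. The smallest exponent $e$ at which the ternary expansions differ is at most $nj+n-1$. Therefore
$$|\omega(x-y)|\ge\tfrac12\,3^{-e}\ge\tfrac32q^{j+1}\ge\frac{q^{j+1}}{1-q}\ge q\|x-y\|_\infty .$$
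So every coordinate of $\Phi(x)-\Phi(y)$ is zero or has the sign of $\omega(x-y)$. The sets $Z_\ell$ are nested, so $Z$ is a chain.

Since $\Phi$ is linear and $qC_\ell\subseteq C_{\ell+1}$, we have $qZ\subseteq Z$.

Finally, $\Phi$ is invertible, because each eigenvalue is $q/2$ or $(q+\omega(\mathbf 1))/2$. If $f$ has degree less than $2^\ell$ and vanishes on $Z_\ell$, then $f\circ\Phi$ vanishes on a product grid with $2^\ell$ points per coordinate. Thus $f=0$. $\square$

### A.2 Proof of Proposition 1

We use the following classical result.

**Theorem 5** (Denjoy–Carleman; see [9, Section 1.3]). Let $M$ be positive and log-convex with $M_0=1$. Consider smooth functions of one variable satisfying $|f^{(j)}|\le C^{j+1}M_j$ for some $C$ and all $j$. If $\sum_jM_{j-1}/M_j=\infty$, then such a function on a compact interval is zero whenever its Taylor series at one point is zero. Otherwise, there is such a function on $\mathbb R$ that is nonnegative, compactly supported and of integral one.

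For part 1, each $\mathcal F_k$ is bounded in $C^3$. It is uniformly closed by the Arzelà–Ascoli theorem applied to every derivative.

Let $f$ be a difference of two members that vanishes on $\mathbf 1-hZ$. Suppose its Taylor series at $\mathbf 1$ has a first nonzero homogeneous term $f_j$, of degree $j$. For $z\in Z$ we have $q^iz\in Z$, so
$$0=q^{-ij}f(\mathbf 1-hq^iz)\longrightarrow f_j(-hz)\qquad(i\to\infty).$$
Lemma 1 then gives $f_j=0$, a contradiction. So the Taylor series is zero. Applying Theorem 5 on the segment from $\mathbf 1$ to each $p\in P$ gives $f=0$.

For part 2, take $\mathcal F_k=\mathcal F$ and note that $\mathbf 1-hZ$ is infinite. $\square$

### A.3 Proof of Proposition 2

By Carathéodory's theorem for cones, every completely positive matrix is a sum of $m$ terms $u_iu_i^\top$ with $u_i\ge0$. Since $\sum_i|u_i|^2=\operatorname{tr}S$, this cone is closed. The sublevel sets of $f_H$ are compact, so the infimum is attained. If $(1+\varepsilon)^{-1}H\preceq H'\preceq(1+\varepsilon)H$, then $f_H$ and $f_{H'}$ agree within a factor $1+\varepsilon$. This gives continuity.

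(1) Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $H^{1/2}SH^{1/2}$. Then
$$f_H(S)=\tfrac12\sum_i(\mu_i+\mu_i^{-1})\ge n,\quad\text{with equality if and only if }S=H^{-1}. \tag{1}$$

(2) Write $H=s(I-N)$, where $s$ is the largest eigenvalue of $H$. Then $N$ is entrywise nonnegative and has spectrum in $[0,1)$. So
$$H^{-1/2}=s^{-1/2}\sum_{j\ge0}\binom{2j}{j}4^{-j}N^j$$
is entrywise nonnegative. Its columns give a completely positive decomposition of $H^{-1}$.

(3) Let $S^\circ$ be diagonal with entries $\sqrt{(H^{-1})_{ii}/H_{ii}}$. The function $f_H$ is convex, with gradient
$$G=\tfrac12\big(H-(S^\circ)^{-1}H^{-1}(S^\circ)^{-1}\big)$$
at $S^\circ$. This matrix has zero diagonal and nonnegative entries. Hence $\operatorname{tr}(G(S-S^\circ))\ge0$ for every entrywise nonnegative $S$, so $S^\circ$ is optimal. Evaluating $f_H(S^\circ)$ gives the formula.

(4) Take $S=I/\sqrt{\lambda_{\max}(H)\lambda_{\min}(H)}$. Then every $\mu_i$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$, and (1) gives the bound. For $n=2$ with unit diagonal and off-diagonal entry $\varrho\in[0,1)$, we have $\kappa=(1+\varrho)/(1-\varrho)$. Part 3 gives $\gamma/2=(1-\varrho^2)^{-1/2}$, which equals the bound. $\square$

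## B Proofs of Upper Bounds

### B.1 Proof of Lemma 2

By the Arzelà–Ascoli theorem, the pairs $(f,g)\in\mathcal F_k^2$ with $\|f-g\|_\infty\ge k^{-4}$ form a compact set. By identifiability, it is covered by the increasing open sets
$$O_\ell=\Big\{(f,g):\max_{\mathbf 1-\frac{1-a}kZ_\ell}|f-g|>2/\ell\Big\}.$$
So one $O_\ell$ covers it. Take $X_k=\mathbf 1-\frac{1-a}kZ_\ell$ and $\delta_k=1/\ell$. $\square$

### B.2 Proof of Theorem 1

Throughout, $T$ is large enough that the true revenue lies in $\mathcal F_{k(T)}$.

Call a block of $N$ rounds at price $x$ *clean* if $|\bar y(x)-R(x)|\le\log T/\sqrt N$. The price and length of each block are fixed before it starts. By Assumption 1 and a union bound, all completed blocks are clean except with probability $e^{-\Omega(\log^2T)}$. Since $\Delta$ is bounded, the exceptional event adds $o(1)$ to the regret.

**The scan, and part 1.** If the scan is clean, then $|R-\bar y|\le\delta_k$ on $X_k$. The same holds for the minimizer $\hat R$. Lemma 2 gives $\|\hat R-R\|_\infty<k^{-4}$, and hence
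$$\Delta(c_1)\le2k^{-4}. \tag{2}$$
All later prices lie within $3/k$ of $c_1$, and $R$ is Lipschitz. So the regret is $O(T^{1/3}+T/k)=o(T)$. This proves part 1.

**Conventions for part 2.** The $R_T$ are bounded in $C^3$ and converge uniformly, so they converge in $C^2$. Thus $\nu_T$ is regular for large $T$, and its parameters $(p^*,H,\sigma)$ converge to those of $\nu$. Its loss $\Delta(p)$ is bounded above and below by fixed positive multiples of $|p-p^*|^2$.

Since $\gamma$ is continuous, we may let $R,v,p^*,H,\sigma$ refer to $\nu_T$. All error terms below are uniform along the sequence and over the histories considered.

**Lemma 3** (The Zoom Stays Above the Optimum). Suppose the scan and zoom are clean. For large $T$, the safeguard changes no zoom price, the last zoom price is at least $p^*+\frac34T^{-0.1}\mathbf 1$, and
$$c-p^*=O(T^{-0.2}),\qquad \hat H-H=O(T^{-0.1}).$$
The zoom lasts $O(T^{0.6}\log^2T)$ rounds and loses $O(T^{0.4}\log^2T)$.

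*Proof.* We show by induction that $\|c_j-p^*\|_\infty\le r_j/4$. For $j=1$, (2) gives $c_1-p^*=O(k^{-2})$, while $r_1=1/k$.

Given the claim for $j$, the prices of phase $j$ lie between $p^*+\frac34r_j\mathbf 1$ and $p^*+\frac94r_j\mathbf 1$. They are in $P$ and within $3/k$ of $c_1$. For $j=1$ they lie below $X_k$, because $p^*$ is bounded away from the boundary and $k\to\infty$. For $j>1$ they lie below the previous phase, because $\frac94r_j\le\frac34r_{j-1}$. So they are posted unchanged.

Let $R^\circ$ be the quadratic Taylor polynomial of $R$ at $p^*$. Cleanliness and Taylor's theorem give $\bar y-R^\circ=O(r_j^3)$ at these prices. By Lemma 1, least squares on $Z_2$ is a fixed linear map that reproduces quadratics. Hence the polynomial
$$z\mapsto(Q_j-R^\circ)\big(c_j+r_j(\mathbf 1+z)\big)$$
has coefficients $O(r_j^3)$. The point $p^*$ corresponds to $\|z\|_\infty\le5/4$. Therefore
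$$\nabla^2Q_j=-H+O(r_j),\qquad \nabla Q_j(p^*)=O(r_j^2).$$

So $Q_j$ is strictly concave and $c_{j+1}-p^*=O(r_j^2)$. Since $r_j\le1/k\to0$, this error is at most $r_{j+1}/4$, which completes the induction.

The final estimates follow from $T^{-0.1}\le r_J<4T^{-0.1}$. Phase $j$ lasts $O(r_j^{-6}\log^2T)$ rounds and loses $O(r_j^2)$ per round. Both totals are geometric sums. $\square$

The last zoom block has $\Omega(T^{0.6})$ rounds. By Bernstein's inequality, its sample variance is within $T^{-0.1}$ of the true variance except with probability $o(1/T)$.

Condition on a history through the zoom for which this holds and all blocks are clean. Then $\hat\sigma=\sigma+o(1)$, because the variance functions converge uniformly to a continuous limit. Also $f_{\hat H}(S)=\gamma(\hat H)=O(1)$, so $S$, $S^{-1}$ and the $u_i$ are bounded.

**The cost of the staircase.** We have $s_1=T^{-0.16}$, $s_{m+1}=T^{-0.18}$ and $s_{i+1}=o(s_i)$. With $u_{m+1}:=0$, Lemma 3 gives
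$$x_i-p^*=s_iu_i+o(s_i)\quad(1\le i\le m+1),\qquad x_{m+1}\ge p^*+\tfrac12T^{-0.19}\mathbf 1. \tag{3}$$

Thus every $x_i$ is in $P$, within $3/k$ of $c_1$, and below the last zoom price. Since $u_i\ge0$, we also have $x_i\ge x_{i+1}$. So the safeguard is inactive.

The stage lasts $O(T^{0.86})$ rounds, so all exploration ends before the horizon. Its loss is
$$\sum_iN_i\Delta(x_i)=\sum_i\frac{(\sigma+o(1))\sqrt T}{s_i^2}\cdot\frac{s_i^2}2\big(|u_i|_H^2+o(1)\big)=\frac{\sigma\sqrt T}2\big(\operatorname{tr}(HS)+o(1)\big). \tag{4}$$

**The cost of committing.** For $x-p^*=O(T^{-0.16})$,
$$\begin{aligned}\nabla(R-Q)(x)&=\hat H(p^*-c)+(\hat H-H)(x-p^*)+O(|x-p^*|^2)\\&=\hat H(p^*-c)+O(T^{-0.26}).\end{aligned}$$

Let $\xi_i=\bar y(x_i)-R(x_i)$. Integrating along the segment from $x_{i+1}$ to $x_i$ gives
$$\frac{e_i-e_{i+1}}{s_i}=u_i^\top\hat H(p^*-c)+\frac{\xi_i-\xi_{i+1}}{s_i}+O(T^{-0.26}).$$
Since $\sum_iu_iu_i^\top=S$, it follows that
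$$\hat p-p^*=\zeta+O(T^{-0.26}),\qquad \zeta:=\hat H^{-1}S^{-1}\sum_{i=1}^mu_i\frac{\xi_i-\xi_{i+1}}{s_i}. \tag{5}$$

Given the history through the zoom, the $\xi_i$ are independent and centered, with variances $v(x_i)/N_i=(\sigma+o(1))s_i^2/\sqrt T$. The terms $\xi_{i+1}/s_i$ have variance $o(T^{-1/2})$. Hence
$$\mathbb E[\zeta\zeta^\top]=\frac{\sigma}{\sqrt T}\big(H^{-1}S^{-1}H^{-1}+o(1)\big).$$

If the staircase is clean, then $\zeta=O(T^{-1/4}\log T)$. In that case (3) and (5) give $\hat p\le x_{m+1}$, so $\hat p$ is posted unchanged. They also give $\Delta(\hat p)=\frac12|\zeta|_H^2+o(T^{-1/2})$. The expected loss after commitment is therefore at most
$$\frac T2\,\mathbb E|\zeta|_H^2+o(\sqrt T)=\frac{\sigma\sqrt T}2\big(\operatorname{tr}(H^{-1}S^{-1})+o(1)\big). \tag{6}$$

Adding (4), (6) and the $o(\sqrt T)$ cost of the first two stages gives $\sigma\sqrt T(f_H(S)+o(1))$. Finally,
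$$f_H(S)=f_{\hat H}(S)+o(1)=\gamma(\hat H)+o(1)=\gamma(H)+o(1).\qquad\square$$

Part 1 of Theorem 4 follows from Theorem 1 and Proposition 1.

## C Proofs of Lower Bounds

### C.1 Preliminaries

Fix a regular $\nu$ satisfying Assumption 2, and fix $\varepsilon\in(0,1/2)$. Constants may depend on both. For $K\ge0$ and $\vartheta=(\theta_0,\theta)\in\mathbb R\times\mathbb R^n$, set
$$\chi(p)=e^{-K|p-p^*|^2},\qquad \lambda_\vartheta(p)=\frac{\chi(p)}{\sigma^2}\big(\theta_0+\theta\cdot(p-p^*)\big),\qquad g(p,\lambda)=\Lambda(p,\lambda p^*).$$
Primes on $g$ denote derivatives in $\lambda$. Note that $g''(p^*,0)=\sigma^2$.

For small $\vartheta$, let $\nu_\vartheta$ be the instance whose demand law at $p$ has density
$$y\mapsto\exp\big(\lambda_\vartheta(p)\,p^*\cdot y-g(p,\lambda_\vartheta(p))\big)$$
with respect to that of $\nu$. Its revenue is $R_\vartheta(p)=p\cdot\nabla_\xi\Lambda(p,\lambda_\vartheta(p)p^*)$, and we write $\Delta_\vartheta$ for its loss.

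The revenue and variance functions are jointly analytic near $P\times\{0\}$. By Cauchy's estimates, the $R_\vartheta$ lie in one $\mathcal F_k$. The densities have bounded second moments, so the subgaussian constants stay bounded by Cauchy–Schwarz. Thus $\nu_\vartheta\to\nu$ within $\mathcal F_{\rm an}$ as $\vartheta\to0$.

The factor $\chi$ prevents distant prices from offering cheaper information than nearby ones.

**Lemma 4.** There are $K\ge0$ and $c'>0$ such that, for all small $\vartheta$, the function $R_\vartheta$ has a unique maximizer
$$p_\vartheta=p^*+H^{-1}\theta+O(|\theta_0|+|\vartheta|^2),$$
and the following hold for all $p\in P$:

- (a) $\Delta_\vartheta(p)\ge c'|p-p_\vartheta|^2$;
- (b) $\Delta_\vartheta(p)\ge\frac{1-\varepsilon}2\chi(p)|p-p_\vartheta|_H^2$;
- (c) $\chi(p)\,g''(p,\lambda_\vartheta(p))\le\sigma^2/(1-\varepsilon)$.

If $\nu$ is linear Gaussian, one may take $K=0$. Then $\nu_\vartheta$ is linear Gaussian with the same $\Sigma$.

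*Proof.* Choose a closed ball $\mathcal B$ about $p^*$, interior to $P$, on which $-\nabla^2R\succ(1-\varepsilon)H$ and $g''(p,0)<\sigma^2/(1-\varepsilon)$. Outside $\mathcal B$ we have $\Delta\ge2\eta$ for some $\eta>0$. Choose $K$ so large that, for $p\notin\mathcal B$,
$$\chi(p)\max_{x,y\in P}|x-y|_H^2\le\eta,\qquad \chi(p)g''(p,0)\le\sigma^2 .$$

With $K$ fixed, $R_\vartheta\to R$ in $C^2$ and $g''(p,\lambda_\vartheta(p))\to g''(p,0)$ uniformly. For small $\vartheta$ this gives (c), a unique maximizer inside $\mathcal B$, and $\Delta_\vartheta\ge\eta$ outside $\mathcal B$. Claims (a) and (b) follow from Taylor's theorem inside $\mathcal B$, and from $\Delta_\vartheta\ge\eta$ outside it.

Let $\Sigma(p)$ be the covariance of $Y$ at $p$. In $C^2(P)$,
$$R_\vartheta(p)=R(p)+\lambda_\vartheta(p)\,p^\top\Sigma(p)p^*+O(|\vartheta|^2).$$
So $\nabla R_\vartheta(p^*)=\theta+O(|\theta_0|+|\vartheta|^2)$. The implicit function theorem gives the expansion of $p_\vartheta$.

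In the linear Gaussian case with $K=0$, the tilt adds the affine function $\lambda_\vartheta(p)\Sigma p^*$ to the mean and preserves the covariance. Then $g''\equiv\sigma^2$, and $R_\vartheta$ is a quadratic whose Hessian tends to $-H$. So (a)–(c) hold directly. $\square$

### C.2 Proof of Theorem 2

**Step 1: the prior.** Let $\tau_0=T^{-0.3}$ and $\tau_1=\dots=\tau_n=T^{-0.2}$. Draw the coordinates of $\vartheta$ independently, with densities $\tau_i^{-1}\cos^2(\pi s/(2\tau_i))$ on $[-\tau_i,\tau_i]$.

The negative second derivative of the $i$-th log-density is
$$j_i=\frac{\pi^2}{2\tau_i^2}\sec^2\frac{\pi s}{2\tau_i}>0,$$
and its prior mean is $\pi^2/\tau_i^2$. For large $T$, Lemma 4 applies on the support of the prior and gives
$$p_\vartheta-p^*=H^{-1}\theta+O(T^{-0.3}). \tag{7}$$

Let $\mathbb E'$ denote posterior expectation given all $T$ rounds and the policy's random seed. Let $\mathcal L=\sum_t\Delta_\vartheta(p_t)$. We bound $\mathbb E'\mathcal L$ for each history.

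**Step 2: the scatter matrix.** Write $w_t=p_t-p^*$ and $\chi_t=\chi(p_t)$. Define
$$W=\sum_t\chi_t,\qquad \bar w=\frac1W\sum_t\chi_tw_t,\qquad S=\sum_t\chi_t(w_t-\bar w)(w_t-\bar w)^\top .$$
Then
$$S=\frac1W\sum_{s<t}\chi_s\chi_t(p_s-p_t)(p_s-p_t)^\top, \tag{8}$$
so $S$ is completely positive. This is the only use of monotonicity.

Let $\mathcal G$ be the event $\sum_t|w_t|^2\le T^{0.8}$, which is determined by the history. Off $\mathcal G$, Lemma 4(a) gives, for large $T$,
$$\mathcal L\ge\tfrac{c'}2T^{0.8}-O(T^{0.6})\ge\sigma\gamma(H)\sqrt T. \tag{9}$$

On $\mathcal G$ we have $W\ge T-KT^{0.8}\ge(1-\varepsilon)T$. By Jensen's inequality, $|\bar w|^2\le2T^{-0.2}$ there as well.

**Step 3: posterior uncertainty.** Let $\rho$ be the posterior density, and let $z_t=(1,w_t)\in\mathbb R^{1+n}$. Since $\lambda_\vartheta$ is linear in $\vartheta$, Lemma 4(c) gives
$$\begin{aligned}-\nabla^2\log\rho&=\operatorname{diag}(j_0,\dots,j_n)+\sigma^{-4}\sum_t\chi_t^2\,g''(p_t,\lambda_\vartheta(p_t))\,z_tz_t^\top\\&\preceq\operatorname{diag}(j_0,\dots,j_n)+\frac1{(1-\varepsilon)\sigma^2}\sum_t\chi_tz_tz_t^\top .\end{aligned}$$

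Let $L$ be the $n\times(1+n)$ matrix $(-\bar w\ \ I)$, so that $Lz_t=w_t-\bar w$. Put $V=L\nabla\log\rho$. Both $\rho$ and $\nabla\rho$ vanish on the boundary of the support. Integration by parts therefore yields
$$\mathbb E'[(\theta-H\bar w)V^\top]=-I,\qquad \mathbb E'[VV^\top]=L\,\mathbb E'[-\nabla^2\log\rho]\,L^\top\preceq\frac{S+\psi I}{(1-\varepsilon)\sigma^2},$$
where
$$\psi=\sigma^2\,\mathbb E'\Big[j_0|\bar w|^2+\sum_{i\ge1}j_i\Big]>0 .$$

The matrix $S'=S+\psi I$ is positive definite and completely positive. By the matrix Cauchy–Schwarz inequality,
$$\mathbb E'\big[(\theta-H\bar w)(\theta-H\bar w)^\top\big]\succeq(1-\varepsilon)\sigma^2(S')^{-1}. \tag{10}$$
By the tower property,
$$\mathbb E[\psi\mathbb 1_{\mathcal G}]\le\sigma^2\pi^2\big(2T^{-0.2}T^{0.6}+nT^{0.4}\big)=O(T^{0.4}). \tag{11}$$

**Step 4: the regret.** By Lemma 4(b),
$$\mathcal L\ge\frac{1-\varepsilon}2\sum_t\chi_t|p_t-p_\vartheta|_H^2=\frac{1-\varepsilon}2\Big(\operatorname{tr}(HS)+W\,|\bar w-(p_\vartheta-p^*)|_H^2\Big).$$

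Using (7), (10) and $|x+y|_H^2\ge(1-\varepsilon)|x|_H^2-|y|_H^2/\varepsilon$, we get
$$\mathbb E'|\bar w-(p_\vartheta-p^*)|_H^2\ge(1-\varepsilon)^2\sigma^2\operatorname{tr}\big(H^{-1}(S')^{-1}\big)-O(T^{-0.6}).$$

On $\mathcal G$ we have $(1-\varepsilon)T\le W\le T$, and so
$$\begin{aligned}\mathbb E'\mathcal L&\ge\frac{(1-\varepsilon)^4}2\Big(\operatorname{tr}(HS')+\sigma^2T\operatorname{tr}\big(H^{-1}(S')^{-1}\big)\Big)-\psi\operatorname{tr}H-O(T^{0.4})\\&=(1-\varepsilon)^4\sigma\sqrt T\,f_H\big(S'/(\sigma\sqrt T)\big)-\psi\operatorname{tr}H-O(T^{0.4})\\&\ge(1-\varepsilon)^4\sigma\gamma(H)\sqrt T-\psi\operatorname{tr}H-O(T^{0.4}).\end{aligned}$$

Together with (9) and (11), this shows that the Bayes regret is at least $(1-\varepsilon)^4\sigma\gamma(H)\sqrt T-O(T^{0.4})$. Some $\vartheta_T$ in the support of the prior has at least this regret. Take $\nu_T=\nu_{\vartheta_T}$. Since $\vartheta_T\to0$ and $\varepsilon$ was arbitrary, the theorem follows. $\square$

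### C.3 Proof of Corollary 1

If the upper bound failed, compactness would give a convergent subsequence of violating instances. Filling in the other horizons with the limit instance would contradict Theorem 1.

For the lower bound, apply Theorem 2 at an interior parameter. The instances $\nu_T$ are linear Gaussian and their parameters converge, so they eventually lie in $\mathcal I$. Interior parameters are dense and $\sigma\gamma(H)$ is continuous, so the maximum is approached. $\square$

### C.4 Proof of Theorem 3

Let $b'=\min(b,n)$. The matrices allowed in $\gamma_b$ are sums of $m+b'$ terms $u_iu_i^\top$, in which the first $m$ vectors are nonnegative. Attainment and continuity follow as in Section A.3.

*Upper bound.* Run SC with $m+b'$ in place of $m$ and $\gamma_b$ in place of $\gamma$. On the $b'$ steps with unrestricted $u_i$, drop the monotonicity requirement from the safeguard. The resulting policy has budget $b$. Section B.2 used the signs of the $u_i$ only to check $x_i\ge x_{i+1}$, so it now gives the constant $\sigma\gamma_b(H)$.

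*Lower bound.* Split the price path into at most $b+1$ non-increasing runs. Let $W_r,\bar w_r,S^{(r)}$ be the weight, mean and scatter matrix of run $r$. Then
$$S=\sum_rS^{(r)}+\sum_rW_r(\bar w_r-\bar w)(\bar w_r-\bar w)^\top .$$
The first sum is completely positive by (8). The second has rank at most $b$, because $\sum_rW_r(\bar w_r-\bar w)=0$. So every positive multiple of $S'$ is feasible for $\gamma_b$. The rest of Section C.2 is unchanged.

*Part 1.* We have $\gamma_0=\gamma$, and (1) gives $\gamma_\infty=n$. Now apply part 1 of Proposition 2.

*Part 2.* Let $u=(H_{11}^{-1/2},0,\dots,0)^\top\ge0$. Then $y=H^{1/2}u$ is a unit vector, and
$$H^{-1}-uu^\top=H^{-1/2}(I-yy^\top)H^{-1/2}$$
is positive semidefinite of rank $n-1$. Hence $\gamma_{n-1}(H)=n$.

For sharpness, take $H^{-1}=I-\frac{1-\eta}n\mathbf 1\mathbf 1^\top$ with $0<\eta<1/n$. If $\gamma_b(H)=n$, then (1) forces $H^{-1}=S_0+S_1$ as in the definition of $\gamma_b$. Since $S_0$ is entrywise nonnegative,
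$$\operatorname{tr}S_0\le\mathbf 1^\top S_0\mathbf 1\le\mathbf 1^\top H^{-1}\mathbf 1=\eta n<1 .$$
The matrix $H^{-1}$ is the identity on $\mathbf 1^\perp$, so $S_1$ is positive definite on that subspace. Thus $b\ge n-1$. $\square$

### C.5 Proof of Theorem 4, Part 2

Choose interior points $x,y\in P$ and $h\in(0,1)$ with $y\le x-2h\mathbf 1$.

Log-convexity gives $M_iM_j\le M_{i+j}$, so $C\{M\}$ is closed under products by the Leibniz rule. Rescale the bump from Theorem 5, convolve it with indicators of intervals, and multiply over coordinates. This produces $\varphi\in C\{M\}$ with $0\le\varphi\le1$, equal to $1$ near $y$, and supported in $\{p\le x-h\mathbf 1\}$.

For $\eta>0$, set
$$R_0(p)=1-\eta|p-x|^2,\qquad R_1(p)=(1-\varphi(p))R_0(p)+\varphi(p)\big(1+\eta-\eta|p-y|^2\big).$$
Let $\nu_j$ have standard Gaussian noise and mean demands $D_i(p)=R_j(p)/(np_i)$. For small $\eta$, each $D_i$ is positive and decreasing in $p_i$. Both instances are regular, with optimal prices $x$ and $y$ respectively.

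Let $E$ be the event that a price in the support of $\varphi$ is posted within the first $\lceil T/2\rceil$ rounds. The two instances generate identically distributed data until such a price is posted. So $E$ has the same probability under both.

- On $E$, monotonicity keeps the price at most $x-h\mathbf 1$ for at least $T/2$ rounds. Each of these loses at least $\eta h^2$ under $\nu_0$.
- Off $E$, each of the first $\lceil T/2\rceil$ rounds loses at least $\eta$ under $\nu_1$.

The two regrets therefore sum to at least $\eta h^2T/2$. $\square$
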